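\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{Limits of the Squared-Matrix Test for D-Stability\\ of Non-Square Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tong and Su proved that a non-square matrix $A$ with a block diagonal mixing matrix is D-stable if each of its squared matrices is Volterra-Lyapunov stable. We determine, in two senses, how far the block diagonal structure can be relaxed. First, let the mixing matrix $K\in\R^{n\times m}$ be any matrix of rank $m$ without zero rows, and take as squared matrices the principal submatrices of $KA$ indexed by $m$ independent rows of $K$. The test is valid for all $A$ if and only if $m\le3$ or $K$ is block diagonal up to the order of the inputs and a change of output coordinates. For every other $K$ we construct an $A$ that passes the test although $AK$ is unstable. Second, for real matrices of order $m\ge3$, we find all directions along which Volterra-Lyapunov stability of the two ends of a segment always implies D-stability in between. They are single columns, single rows, diagonal matrices, and one explicit family of $2\times2$ principal blocks.
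\end{abstract}

\section{INTRODUCTION}

Many models in ecology, economics and control must stay stable when the rates of their components change independently. D-stability expresses this requirement, and Volterra-Lyapunov stability is the usual way to certify it \cite{BBP,Cross}. In decentralized integral control, these properties of the steady state gain are used to show that loops can be detuned or switched off safely \cite{CM,CS}.

A process with $n$ inputs and $m<n$ outputs leads to the matrix $AEK$. Here $A\in\R^{m\times n}$ is the gain, the mixing matrix $K\in\R^{n\times m}$ distributes the integrator states over the inputs, and the non-negative diagonal matrix $E$ detunes the inputs. Su \cite{Su} proved stability under all detunings when the squared matrices of $A$, which keep one input from each loop, have a common diagonal Lyapunov solution. He conjectured that separate solutions suffice. Tong and Su \cite{TS24} proved the conjecture and later applied it to input-output pairing \cite{TS26}. We call their criterion the \emph{squared-matrix test}. In all three papers $K$ is block diagonal, so no input is shared between loops.

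The test is an extreme point result: finitely many members of a family certify the whole family. For polynomials, the reach of such results is described by Rantzer's characterization of convex directions \cite{Rantzer}. For matrices, there are criteria for the stability or inertia of a given segment \cite{HS,LSO}. The argument of \cite{TS24} shows that a change in a single column, and hence by transposition in a single row, is a convex direction for Volterra-Lyapunov stability. We know of no earlier classification of these directions, or of the mixing matrices for which the test is valid.

This note gives both classifications. Theorem \ref{thm:mix} treats mixing matrices of full column rank without zero rows. With at most three outputs, the test extends to all of them. With four or more outputs, it fails for \emph{every} one that is not block diagonal after a change of coordinates. Theorem \ref{thm:dir} lists the convex directions in each order $m\ge3$. Besides columns and rows there are exactly two further families. Along every other direction, some segment has Volterra-Lyapunov stable ends and a midpoint that is not even D-stable.

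\section{THE SQUARED-MATRIX TEST FOR GENERAL MIXING MATRICES}

All matrices are real. As in \cite{TS24}, a square matrix is \emph{stable} if all its eigenvalues have positive real part. We write $\Sym M=(M+M^T)/2$, and $\succ0$ and $\succeq0$ mean positive definite and positive semidefinite.

\begin{definition}[\cite{Cross}]
A square matrix $M$ is \emph{D-stable} if $MD$ is stable for every positive diagonal $D$. It is \emph{Volterra-Lyapunov stable}, written $M\in\V$, if $\Sym(MD)\succ0$ for some positive diagonal $D$. Equivalently, $\Sym(PM)\succ0$ for some positive diagonal $P$ (take $P=D^{-1}$).
\end{definition}

We use the following standard facts; see \cite{BBP,Cross}. The set $\V$ is open, and its members are D-stable. Principal submatrices of members of $\V$ are in $\V$ and have positive determinant. Both $\V$ and the set of D-stable matrices are invariant under transposition, permutation similarity, and $M\mapsto YMX$ for diagonal $X,Y$ with all $x_{ii}y_{ii}>0$. A block triangular matrix with diagonal blocks in $\V$ is in $\V$, and so is a $2\times2$ matrix with positive diagonal and positive determinant.

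\begin{lemma}[Barker, Berman and Plemmons \cite{BBP}]\label{lem:bbp}
$M\notin\V$ if and only if there is a nonzero $X\succeq0$ with $(XM)_{jj}\le0$ for all $j$.
\end{lemma}

In this section $K\in\R^{n\times m}$ has rank $m$ and nonzero rows $k_1^T,\dots,k_n^T$, and $A\in\R^{m\times n}$ has columns $a_1,\dots,a_n$. For $S\subseteq\{1,\dots,n\}$, let $K_S$ consist of the rows of $K$, and $A_S$ of the columns of $A$, indexed by $S$. We call $S$ a \emph{basis} if $K_S$ is square and nonsingular.

\begin{definition}[Squared Matrices]\label{def:sq}
The \emph{squared matrices} of $A$ with respect to $K$ are the matrices $K_SA_S$, where $S$ is a basis. If they all lie in $\V$, then $A$ is \emph{individually Volterra-Lyapunov stable with respect to $K$}.
\end{definition}

When only the inputs in a basis $S$ are active, $AEK=A_SE_SK_S$ is similar to $(K_SA_S)E_S$. Thus $K_SA_S$ is the square matrix on which the detuning acts. If $K$ is block diagonal with positive column blocks, a basis picks one input from each loop and $K_S$ is a positive diagonal matrix. Definition \ref{def:sq} then gives exactly the hypothesis of \cite{TS24}.

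\begin{definition}\label{def:valid}
The matrix $A$ is \emph{D-stable with respect to $K$} if, for every non-negative diagonal $E$, the matrix $AEK$ has $\rank(EK)$ eigenvalues with positive real part, counted with multiplicity. The squared-matrix test is \emph{valid for $K$} if every $A$ that is individually Volterra-Lyapunov stable with respect to $K$ is D-stable with respect to $K$.
\end{definition}

The remaining eigenvalues of $AEK$ are necessarily zero. For block diagonal $K$, ignoring them is the same as deleting the loops with no active input, which is the convention of \cite{TS26}. We keep $K$ fixed, as the proof in \cite{TS24} does. That proof yields the next lemma, for which we include a short dual argument.

\begin{lemma}[Tong and Su \cite{TS24}]\label{lem:ts}
Let $\mathcal A_1,\dots,\mathcal A_m\subset\R^m$ be finite and nonempty. Suppose that every matrix whose $i$-th column lies in $\mathcal A_i$ for each $i$ is in $\V$. Then so is every matrix $M$ whose $i$-th column is a positive linear combination of $\mathcal A_i$ for each $i$.
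\end{lemma}

\begin{proof}
Otherwise take $X$ for $M$ from Lemma \ref{lem:bbp}. Each $\mathcal A_i$ contains a vector $a$ with $(Xa)_i\le0$. By Lemma \ref{lem:bbp} again, these $m$ vectors form a matrix outside $\V$.
\end{proof}

We now prepare the counterexamples. Given $W\in\R^{m\times2}$ and a diagonal $E$, put $Z=K^TEKW$. For a basis $S$, denote the rows of $K_SW$ by $w_j^T$ and those of $K_S^{-T}Z$ by $\zeta_j^T$, where $j\in S$. The vectors $\zeta_j$ depend on $S$. We call $(W,E)$ a \emph{spanning pair} if $E$ is positive and
\begin{equation}\label{eq:span}
\operatorname{span}\{w_j\zeta_j^T: j\in S\}=\R^{2\times2}\qquad\text{for every basis }S.
\end{equation}
This requires $m\ge4$, which is the source of the threshold in Theorem \ref{thm:mix}.

\begin{lemma}\label{lem:build}
Let $(W,E)$ be a spanning pair, and let $H\succeq0$ have the range of $Z$ as its kernel. Put
\[
\Omega=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad G=W\Omega W^T+H,\qquad A=GK^T.
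\]
Then $A$ is individually Volterra-Lyapunov stable with respect to $K$, and $AEK$ has a pair of purely imaginary eigenvalues.
\end{lemma}

\begin{proof}
By \eqref{eq:span}, $W$ has rank two. Hence $\Gamma=Z^TW=W^TK^TEKW$ is symmetric and positive definite. We have
\[
AEKW=GZ=W\Omega\Gamma .
\]
The matrix $\Omega\Gamma$ has zero trace and positive determinant. Its eigenvalues are therefore purely imaginary, and they are eigenvalues of $AEK$.

Let $S$ be a basis, and put $M=K_SA_S=K_SGK_S^T$ and $\tilde Z=K_S^{-T}Z$. Then $\Sym M=K_SHK_S^T\succeq0$, and its kernel is the range of $\tilde Z$. Also $\tilde Z^TM=Z^TGK_S^T=\Gamma\Omega(K_SW)^T$. For $\Delta=\diag(\delta_j)_{j\in S}$ this gives
\[
\tilde Z^TM\Delta\tilde Z=\Gamma\Omega\sum_{j\in S}\delta_jw_j\zeta_j^T .
\]
By \eqref{eq:span} we can choose $\Delta$ so that the right-hand side is $I_2$. Then $\Sym(M\Delta)$ is positive definite on the kernel of $\Sym M$. A Schur complement shows that $\Sym\big(M(I+t\Delta)\big)\succ0$ for small $t>0$. So $M\in\V$.
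\end{proof}

\begin{lemma}\label{lem:generic}
If $m\ge4$ and the rows of $K$ do not lie on $m$ lines through the origin, then a spanning pair exists.
\end{lemma}

\begin{proof}
See Appendix \ref{app:generic}.
\end{proof}

\subsection{Illustrative Example}

Take four ordinary loops and add a fifth input that is shared by the first two:
\[
K=\begin{bmatrix}1&0&0&0\\0&1&0&0\\0&0&1&0\\0&0&0&1\\1&1&0&0\end{bmatrix},\qquad
A=\begin{bmatrix}1&1&-2&0&2\\-1&1&-2&-2&0\\-2&0&5&5&-2\\-2&-2&3&5&-4\end{bmatrix},\qquad
W=\begin{bmatrix}1&0\\0&1\\1&0\\0&1\end{bmatrix}.
\]
This $A$ comes from Lemma \ref{lem:build} with $E=I$, but it can be checked directly. The bases are $\{1,2,3,4\}$, $\{1,3,4,5\}$ and $\{2,3,4,5\}$. Call their squared matrices $M_1,M_2,M_3$. With $D_1=\diag(9,11,12,8)$ and $D_2=\diag(23,16,18,21)$,
\[
\Sym(M_1D_1)=\begin{bmatrix}9&1&-21&-9\\1&11&-12&-19\\-21&-12&60&38\\-9&-19&38&40\end{bmatrix},\quad
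\Sym(M_2D_2)=\begin{bmatrix}23&-39&-23&21\\-39&80&69&-53\\-23&69&90&-60\\21&-53&-60&42\end{bmatrix}.
\]
The leading principal minors are $9,98,237,193$ and $23,319,673,76$. The matrix $M_3$ is $M_2^T$ with its second and third indices exchanged. So all three squared matrices are in $\V$. However,
\[
AKW=W\begin{bmatrix}1&3\\-3&-1\end{bmatrix},
\]
so $AK$ has the eigenvalues $\pm i\sqrt8$. The following theorem shows that no example has fewer outputs or fewer inputs.

\begin{theorem}\label{thm:mix}
Let $K\in\R^{n\times m}$ have rank $m$ and no zero row. The squared-matrix test is valid for $K$ if and only if
\begin{enumerate}
\item[(a)] the rows of $K$ lie on $m$ lines through the origin, or
\item[(b)] $m\le3$.
\end{enumerate}
If neither holds, there is a nonempty open set of matrices $A$ that are individually Volterra-Lyapunov stable with respect to $K$ and for which $AK$ has an eigenvalue with negative real part.
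\end{theorem}

Condition (a) says that $K=K'U$, where $U$ is nonsingular and $K'$ has one nonzero entry in each row. After the inputs are reordered, $K'$ is block diagonal.

\begin{proof}
For positive $E$ put $A^\delta=A-\delta(K^TEK)^{-1}K^T$, so that
\begin{equation}\label{eq:shift}
A^\delta EK=AEK-\delta I .
\end{equation}
If $A$ is individually Volterra-Lyapunov stable, then so is $A^\delta$ for small $\delta>0$, because $\V$ is open.

\emph{Necessity.} Suppose that neither (a) nor (b) holds. Take $E$ and $A$ from Lemmas \ref{lem:generic} and \ref{lem:build}, and let $A'=A^\delta E$ with $\delta>0$ small. Positive column scaling preserves $\V$, so $A'$ is individually Volterra-Lyapunov stable. By \eqref{eq:shift}, $A'K$ has an eigenvalue with real part $-\delta$. Individual stability and the presence of an eigenvalue with negative real part both persist near $A'$.

\emph{Sufficiency.} Let $A$ be individually Volterra-Lyapunov stable, and let $E\ne0$ have support $F$. Put $r=\rank K_F$ and factor $K_F=\tilde K\tilde U$, where $\tilde K$ has $r$ columns. With $\tilde A=\tilde UA_F$, the matrices $AEK$ and $\tilde AE_F\tilde K$ have the same nonzero eigenvalues. Independent rows of $K$ extend to a basis, so the squared matrices of $\tilde A$ with respect to $\tilde K$ are principal submatrices of squared matrices of $A$. Moreover, $\tilde K$ inherits (a) or (b), with $r$ in place of $m$. It therefore suffices to prove that $N=AEK$ is stable when $E=\diag(\varepsilon_j)$ is positive.

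Assume (a). Write $K=K'U$, where row $j$ of $K'$ has its nonzero entry $c_j$ in column $g(j)$. Then $N$ is similar to $UAEK'$, whose $i$-th column is $\sum_{g(j)=i}\varepsilon_jc_jUa_j$. A basis $S$ contains one index $j$ with $g(j)=i$ for each $i$. Order it by $g$ and put $C_S=\diag(c_j)_{j\in S}$. Then $K_S=C_SU$, and so
\[
UA_SC_S=C_S^{-1}(K_SA_S)C_S\in\V .
\]
Lemma \ref{lem:ts} gives $UAEK'\in\V$, and $N$ is stable.

Assume (b). Every $k_j^Ta_j$ is a diagonal entry of a squared matrix and is thus positive. Together with the Cauchy--Binet formula, this gives
\[
\tr N=\sum_j\varepsilon_jk_j^Ta_j>0,\qquad
\det N=\sum_{S\text{ a basis}}\det(K_SA_S)\prod_{j\in S}\varepsilon_j>0 .
\]
This settles $m\le2$. Let $m=3$ and suppose that $N$ is not stable. After replacing $A$ by $A^\delta$, we may assume that $N$ has an eigenvalue with negative real part. Since $\det N>0$, there is a real eigenvalue $\mu>0$. The other two eigenvalues have positive product, so both have negative real part. Hence $\tr N<\mu$.

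Choose a real $y\ne0$ with $y^TN=\mu y^T$, and consider the linear program
\[
\text{minimize }\sum_j\eta_jk_j^Ta_j\quad\text{subject to}\quad\sum_j\eta_j(y^Ta_j)k_j=\mu y,\quad\eta\ge0 .
\]
The point $\eta=\varepsilon$ is feasible, and the objective is non-negative. So there is an optimal basic solution $\eta$. The rows of $K$ indexed by its support $F'$ are independent. The matrix $N'=A\diag(\eta)K$ satisfies $y^TN'=\mu y^T$ and $\tr N'\le\tr N<\mu$. On the other hand, the nonzero eigenvalues of $N'$ are those of $K_{F'}A_{F'}\diag(\eta_j)_{j\in F'}$, which is stable because $K_{F'}A_{F'}\in\V$. One of them is $\mu$, so $\tr N'\ge\mu$. This is a contradiction.
\end{proof}

\section{CONVEX DIRECTIONS FOR VOLTERRA-LYAPUNOV STABILITY}

For block diagonal $K$, changing one entry of $E$ moves one column of $AEK$. A second way to extend the test is to let a parameter move the loop matrix in some other direction, and to check Volterra-Lyapunov stability of the loop matrix at the extreme parameter values.

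\begin{definition}
A matrix $B\in\R^{m\times m}$ is a \emph{convex direction} if $\{t\in\R:M+tB\in\V\}$ is an interval, possibly empty, for every $M$. It is \emph{unsafe} if there is a matrix $M$ that is not D-stable although $M-B\in\V$ and $M+B\in\V$.
\end{definition}

The first term is borrowed from the polynomial theory \cite{Rantzer}.

\begin{definition}\label{def:adm}
A square matrix $B$ is \emph{admissible} if at least one of the following holds:
\begin{enumerate}
\item[(1)] its nonzero entries lie in one column;
\item[(2)] its nonzero entries lie in one row;
\item[(3)] it is diagonal;
\item[(4)] its nonzero entries lie in the principal submatrix on two indices $i\ne j$, and
\[
b_{ii}b_{jj}\le\min\{0,\ b_{ij}b_{ji}\}.
\]
\end{enumerate}
\end{definition}

Type (4) includes the symmetric coupling $e_ie_j^T+e_je_i^T$ of two loops, but not the skew coupling $e_ie_j^T-e_je_i^T$. Convexity for types (1) and (2) already follows from Lemma \ref{lem:ts}. For type (3) and matrices $M$ with non-positive off-diagonal entries, it follows from Cohen's theorem on the convexity of the dominant eigenvalue \cite{Cohen}. The proof below covers all four types and all $M$. Like that of \cite{TS24}, it starts from a weighted sum of Lyapunov inequalities.

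\begin{lemma}\label{lem:mid}
If $B$ is admissible and $M\pm B\in\V$, then $M\in\V$.
\end{lemma}

\begin{proof}
Choose positive diagonal matrices $P^\pm=\diag(p_i^\pm)$ with $\Sym\big(P^\pm(M\pm B)\big)\succ0$. For $\theta\in[0,1]$ put
\[
p_i=\theta p_i^++(1-\theta)p_i^-,\qquad
\tau_i=\frac{\theta p_i^+-(1-\theta)p_i^-}{p_i},
\]
and let $P=\diag(p_i)$ and $T=\diag(\tau_i)$. Each $\tau_i$ equals $-1$ at $\theta=0$ and $1$ at $\theta=1$. Adding the two inequalities with weights $\theta$ and $1-\theta$ gives $\Sym\big(P(M+TB)\big)\succ0$. By congruence, $\Sym\big((M+TB)P^{-1}\big)\succ0$.

Suppose that $M\notin\V$, and take $X$ from Lemma \ref{lem:bbp}. Then $\tr(XMP^{-1})\le0$. With $c_{ij}=x_{ij}b_{ij}$, it follows that
\begin{equation}\label{eq:g}
f(\theta):=\tr(XTBP^{-1})=\sum_{i,j}c_{ij}\frac{\tau_i}{p_j}>0\qquad\text{for all }\theta\in[0,1].
\end{equation}
We contradict \eqref{eq:g} for each type.

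(1) If only column $j$ is nonzero, then $p_j^-f(0)=-p_j^+f(1)$.

(2) If only row $i$ is nonzero, then $f$ vanishes where $\tau_i$ does.

(3) Differentiation gives, for $0<\theta<1$,
\[
\frac{d}{d\theta}\Big(\sqrt{\theta(1-\theta)}\,\sum_i\frac{c_{ii}}{p_i}\Big)=-\frac{f(\theta)}{2\sqrt{\theta(1-\theta)}} .
\]
The function in parentheses vanishes at $0$ and $1$. By Rolle's theorem, $f$ has a zero.

(4) Let the two indices be $1$ and $2$, and let $C=(c_{ij})_{i,j\le2}$. Since $X\succeq0$,
\[
\det C=(x_{11}x_{22}-x_{12}^2)\,b_{11}b_{22}+x_{12}^2\,(b_{11}b_{22}-b_{12}b_{21})\le0 .
\]
Put $v^\pm=C(p_2^\pm,p_1^\pm)^T$ and $v=\theta v^++(1-\theta)v^-$. Then $p_1p_2f=\tau_1v_1+\tau_2v_2$. Taking $\theta=0$ and $\theta=1$ in \eqref{eq:g} gives $v_1^-+v_2^-<0<v_1^++v_2^+$. So for some $\theta\in(0,1)$ we have $v=\kappa(1,-1)^T$ with $\kappa\in\R$. At this $\theta$, with $\sigma=p_1^+p_2^--p_2^+p_1^-$,
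\[
\kappa\,(v_1^++v_2^+)=\det[v,\,v^+]=(1-\theta)\,\sigma\det C,\qquad
\tau_1-\tau_2=\frac{2\theta(1-\theta)\sigma}{p_1p_2}.
\]
The first identity gives $\kappa\sigma\le0$. The second then gives $p_1p_2f=\kappa(\tau_1-\tau_2)\le0$.
\end{proof}

\begin{lemma}\label{lem:unsafe}
If $m\ge3$, every $B\in\R^{m\times m}$ that is not admissible is unsafe.
\end{lemma}

\begin{proof}
See Appendix \ref{app:unsafe}.
\end{proof}

\begin{theorem}\label{thm:dir}
For $m\ge3$ and $B\in\R^{m\times m}$, the following are equivalent:
\begin{enumerate}
\item[(i)] $B$ is a convex direction;
\item[(ii)] every $M$ with $M\pm B\in\V$ is D-stable;
\item[(iii)] $B$ is admissible.
\end{enumerate}
If they fail, there are $M$ and a positive diagonal $D$ such that $M\pm B\in\V$ and $MD$ has an eigenvalue with negative real part.
\end{theorem}

\begin{proof}
Members of $\V$ are D-stable, so (i) implies (ii). By Lemma \ref{lem:unsafe}, (ii) implies (iii). Assume (iii). Scalar multiples of $B$ are admissible, so by Lemma \ref{lem:mid} the set $\{t:M+tB\in\V\}$ is closed under midpoints. It is also open, and hence it is an interval. This proves (i).

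If (ii) fails, take $M$ and $D$ such that $M\pm B\in\V$ and $MD$ is not stable. Replacing $M$ by $M-\delta D^{-1}$ with small $\delta>0$ proves the last statement.
\end{proof}

\begin{corollary}
Let $m\ge3$ and $B_1,\dots,B_q\in\R^{m\times m}$, and consider families $M+\sum_lt_lB_l$ with $t$ in a box. If every $B_l$ is admissible, then Volterra-Lyapunov stability at the corners implies Volterra-Lyapunov stability on the whole box, for every $M$ and every box. Otherwise, for some $M$ and some box with nonempty interior, all corners are Volterra-Lyapunov stable and the center is not D-stable.
\end{corollary}

\begin{proof}
For the first statement, apply Theorem \ref{thm:dir} to one parameter at a time. For the second, let $B_1$ be inadmissible and let $M$ violate (ii) for $B_1$. Use the box $[-1,1]\times[-\delta,\delta]^{q-1}$ with small $\delta>0$.
\end{proof}

\section{CONCLUSION}

We have determined the structures for which the test of Tong and Su works. Among mixing matrices of full column rank without zero rows, and with the squared matrices of Definition \ref{def:sq}, inputs may be shared freely when there are at most three outputs. From four outputs on, the block diagonal form is necessary up to a change of coordinates. For square families of order at least three with independent interval parameters, the corner test is always valid exactly when each parameter acts in one of the four ways of Definition \ref{def:adm}.

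These results concern the validity of the test for all plants. They do not characterize the D-stability of an individual non-square matrix. We also leave open whether a quantitative stability margin on the squared matrices restores the test when inputs are shared.

\appendix

\section{Proof of Lemma \ref{lem:generic}}\label{app:generic}

For a fixed basis $S$, the spanning condition in \eqref{eq:span} says that some $4\times4$ minor is nonzero. These minors are polynomials in the entries of $W$ and $E$. Finitely many nonzero polynomials are simultaneously nonzero at some point of any nonempty open set. It therefore suffices to satisfy the condition for one basis at a time, and in doing so we may let $E$ have zero entries.

Fix $S$ and write $K=TK_S$, so that the rows of $T$ indexed by $S$ form an identity matrix. By hypothesis, some row $k_l$ is parallel to no $k_j$ with $j\in S$. Row $l$ of $T$ then has at least two nonzero entries. Relabel so that $S=\{1,\dots,m\}$ and $t_{l1}t_{l2}\ne0$.

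Since $K_S$ is nonsingular, the vectors $w_1,\dots,w_m\in\R^2$ can be prescribed freely. Put $w_l=\sum_{j\le m}t_{lj}w_j$. Choose the vectors so that $w_2,w_3,w_4$ are pairwise independent and $w_1,w_l$ are independent. This is possible because
\[
\det[w_1,w_l]=\sum_{j=2}^mt_{lj}\det[w_1,w_j]
\]
is a nonzero polynomial.

Set $\varepsilon_2=\dots=\varepsilon_m=1$ and $\varepsilon_l=s$, and let all other entries of $E$, including $\varepsilon_1$, be zero. From $K_S^{-T}Z=T^TET(K_SW)$ we obtain
\[
\zeta_1=s\,t_{l1}w_l,\qquad \zeta_j=w_j+s\,t_{lj}w_l\quad(2\le j\le m).
\]
As $s\to0$, the matrices $w_j\zeta_j^T$ for $j=2,3,4$ tend to $w_jw_j^T$. These three limits span the symmetric $2\times2$ matrices. The matrix $s^{-1}w_1\zeta_1^T=t_{l1}w_1w_l^T$ does not depend on $s$ and is not symmetric. So the four matrices span $\R^{2\times2}$ for small $s\ne0$. \qed

\section{Proof of Lemma \ref{lem:unsafe}}\label{app:unsafe}

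\paragraph{Reductions.}
The set of unsafe matrices is open, because $\V$ is open. It is invariant under nonzero scalar multiples, permutation similarity, and $B\mapsto\diag(y)B\diag(x)$ with all $x_iy_i>0$. We need two further rules.

\begin{enumerate}
\item[(R1)] If $\diag(y)B\diag(x)$ is unsafe and all $x_iy_i\ge0$, then $B$ is unsafe. Indeed, a small change of the zero entries of $x$ and $y$ makes all $x_iy_i$ positive, and openness applies.
\item[(R2)] If a principal submatrix $B'$ of $B$ is unsafe, then so is $B$. Indeed, let $B'$ be the leading block, with witness $M'$ and Lyapunov solutions $D^\pm$ for $M'\pm B'$. The matrix $M=M'\oplus sI$ is not D-stable. For large $s$, a Schur complement gives $\Sym\big((M\pm B)(D^\pm\oplus I)\big)\succ0$.
\end{enumerate}

\paragraph{A criterion.}
Let $\one$ be the vector of ones. We first prove the following statement.

\begin{enumerate}
\item[(R3)] Suppose that $\one^TB\one=0$, that $u=B\one$ and $v=B^T\one$ are nonzero, and that $v$ is not a positive multiple of $u$. Then $B$ is unsafe.
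\end{enumerate}

Both $u$ and $v$ lie in $\one^\perp$. There is an operator $L$ on $\one^\perp$ with $\Sym L\succ0$ and $v^TLu<0$. If $v$ is a negative multiple of $u$, take $L=I$. If $u$ and $v$ are independent, take $L=I+s(uv^T-vu^T)$ with $s$ large.

Let $M$ act as $L^{-1}$ on $\one^\perp$, and let $M\one=0$. Then $M$ is singular, $M^T\one=0$, and $\Sym M$ is positive definite on $\one^\perp$. Put $x=\one-tLu$ and $y=\one-tL^Tv$. These vectors are positive for small $|t|$, and
\[
(M+tB)x=-t^2BLu,\qquad (M+tB)^Ty=-t^2B^TL^Tv .
\]
So $N_t=\diag(y)(M+tB)\diag(x)$ satisfies
\[
N_t=M+O(t),\qquad(\Sym N_t)\one=O(t^2),\qquad\one^TN_t\one=-t^2v^TLu+O(t^3).
\]
In the decomposition $\one^\perp\oplus\R\one$, the first diagonal block of the form $\Sym N_t$ is positive definite for small $|t|$. Its Schur complement is $-t^2v^TLu+O(t^3)$, which is positive for small $t\ne0$. Hence $M\pm tB\in\V$ for small $t>0$. This proves (R3).

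\medskip
Now assume that $m\ge3$ and that $B$ is not unsafe. We show that $B$ is admissible.

\paragraph{Step 1: every non-principal $2\times2$ minor of $B$ vanishes.}
Suppose that the submatrix with row set $\alpha$ and column set $\beta$ is nonsingular, where $|\alpha|=|\beta|=2$ and $\alpha\ne\beta$. Choose $x$ with support exactly $\beta$ such that both entries of $Bx$ indexed by $\alpha$ are nonzero. Choose $y$ with support exactly $\alpha$ such that $y^TBx=0$. Since $|\alpha\cap\beta|\le1$, we can change the sign of $y$ if necessary so that all $x_iy_i\ge0$.

The entries of $\diag(y)B\diag(x)$ sum to zero. Its vector of row sums has support exactly $\alpha$. Its vector of column sums is supported in $\beta$, and it is nonzero because the submatrix is nonsingular. These vectors are not proportional. By (R3) and (R1), $B$ is unsafe, a contradiction.

\paragraph{Step 2: matrices of rank at least two.}
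Let $\rank B\ge2$. By Step 1, some principal $2\times2$ submatrix $B'$ is nonsingular, say the leading one. For $k\ge3$, Step 1 shows that $(b_{1k},b_{2k})^T$ is a multiple of each column of $B'$, so it is zero. The same holds for rows. Thus $B=B'\oplus B''$.

Suppose that $B''\ne0$. For any nonzero entries $b_{ij}$ of $B'$ and $b_{kl}$ of $B''$, the minor with rows $\{i,k\}$ and columns $\{j,l\}$ equals $b_{ij}b_{kl}\ne0$. It must be principal, so $i=j$ and $k=l$. Hence $B$ is diagonal. We conclude that $B$ is either diagonal or supported on a $2\times2$ principal submatrix.

\paragraph{Step 3: matrices of rank one.}
Let $B$ have rank one, and suppose that it is not supported on one row, one column, or one $2\times2$ principal submatrix. Then its support contains a rectangle $\alpha\times\beta$ with $|\alpha|=|\beta|=2$ and $\alpha\ne\beta$. Since $|\alpha\cap\beta|\le1$, the scalings in (R1) turn $B$, up to sign, into any prescribed rank-one matrix with support $\alpha\times\beta$. By (R2), one unsafe example for each value of $|\alpha\cap\beta|$ gives a contradiction.

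For $|\alpha\cap\beta|=1$, consider
\[
M(t)=\begin{bmatrix}1&-t&t\\80&1&0\\0&2-t&1+t\end{bmatrix},
\]
which moves in the direction $(e_1+e_3)(e_3-e_2)^T$. The matrices $M(0)$ and $M(2)$ are block triangular with diagonal blocks in $\V$. But $M(1)\diag(1,1,9/2)$ has characteristic polynomial $(\lambda-11)(\lambda^2+99)$, so $M(1)$ is not D-stable.

For $\alpha\cap\beta=\emptyset$, consider
\[
M(t)=\begin{bmatrix}1&0&-t&2-t\\0&1&-t&-t\\5&0&1&0\\0&5&0&1\end{bmatrix},
\]
which moves in the direction $-(e_1+e_2)(e_3+e_4)^T$. For $t=0$ and $t=2$ it is block triangular with respect to the index sets $\{1,3\}$ and $\{2,4\}$. Both diagonal blocks equal $\left[\begin{smallmatrix}1&-t\\5&1\end{smallmatrix}\right]\in\V$. The eigenvalues of $M(1)$ are $1\pm\sqrt{5\gamma}$ with $\gamma=-1\pm i$. Since $(\operatorname{Re}\sqrt{5\gamma})^2=5(\sqrt2-1)/2>1$, the matrix $M(1)$ is not stable.

\paragraph{Step 4: a single $2\times2$ principal block.}
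After Steps 2 and 3, the only remaining case is $B=B'\oplus0$, where $B'=\left[\begin{smallmatrix}a&b\\c&d\end{smallmatrix}\right]$ is not diagonal. We exclude first $ad>bc$ and then $0<ad\le bc$.

Suppose that $ad>bc$. For $x=(1,s)^T$,
\[
x_1(B'x)_1\cdot x_2(B'x)_2=ac\,s+(ad+bc)s^2+bd\,s^3 .
\]
This polynomial takes a negative value. That is clear if $ac\ne0$ or $bd\ne0$. If $ac=bd=0$, then $ad=0$ because $B'$ is not diagonal, and the polynomial is $bc\,s^2$ with $bc<0$. So for some $x$ the numbers $x_i(B'x)_i$ have opposite signs, and there is a $y$ with $x_iy_i>0$ and $y^TB'x=0$. After scaling by $x$ and $y$, we may assume that $a+b+c+d=0$, still with $ad>bc$. The vectors of row sums and column sums are then $(a+b)(1,-1)^T$ and $(a+c)(1,-1)^T$, and
\[
(a+b)(a+c)=bc-ad<0 .
\]
By (R3) and (R2), $B$ is unsafe, a contradiction.

Suppose that $0<ad\le bc$. After scaling and possibly changing the sign of $B$, we may assume that $B'=\left[\begin{smallmatrix}1&h\\5h&1\end{smallmatrix}\right]$, where $h>0$ and $5h^2=bc/(ad)\ge1$. We use a third index, which is available since $m\ge3$. Put
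\[
N(r,\rho)=\begin{bmatrix}1&2-r&2\\\rho&1&0\\0&2&1\end{bmatrix},\qquad
M(t)=\begin{bmatrix}t&2-h(4-t)&2\\h(5t-2)&t&0\\0&2&1\end{bmatrix}.
\]
If $0<\rho<r$, then $N(r,\rho)\in\V$. Indeed, with $\xi=\sqrt{\rho/r}<1$ and $w=(\xi,1,1)^T$,
\[
\Sym\big(\diag(\xi,\xi^{-1},1)\,N(r,\rho)\big)=ww^T+\diag(\xi-\xi^2,\ \xi^{-1}-1,\ 0)\succ0 .
\]
If $r>1$, then $N(r,r)$ is not D-stable, because $N(r,r)\diag(1,1,r-1)$ has characteristic polynomial $(\lambda-r-1)(\lambda^2+r^2-1)$.

The family $M(t)$ moves in the direction $B'\oplus0$. For $t>0$ we have
\[
\diag(1,t^{-1},1)\,M(t)\,\diag(t^{-1},1,1)=N(r,\rho),
\]
where
\[
r=h(4-t),\qquad\rho=\frac{h(5t-2)}{t^2},\qquad r-\rho=\frac{h(t-1)^2(2-t)}{t^2}.
\]
At $t=1/2$ and $t=3/2$ we have $0<\rho<r$, so $M(t)\in\V$. At $t=1$ we have $\rho=r=3h\ge3/\sqrt5>1$, so $M(1)$ is not D-stable. By (R2), $B$ is unsafe, again a contradiction.

Therefore $ad\le\min\{0,bc\}$, and $B$ is admissible. \qed

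\begin{thebibliography}{99}

\bibitem{BBP} G. P. Barker, A. Berman, and R. J. Plemmons. Positive diagonal solutions to the Lyapunov equations. \emph{Linear and Multilinear Algebra}, 5(4):249--256, 1978.

\bibitem{CM} P. J. Campo and M. Morari. Achievable closed-loop properties of systems under decentralized control: Conditions involving the steady-state gain. \emph{IEEE Transactions on Automatic Control}, 39(5):932--943, 1994.

\bibitem{CS} J.-P. Casasanta and J. W. Simpson-Porco. A Lyapunov characterization of robust D-stability with application to decentralized integral control of LTI systems. arXiv:2603.13608, 2026.

\bibitem{Cohen} J. E. Cohen. Convexity of the dominant eigenvalue of an essentially nonnegative matrix. \emph{Proceedings of the American Mathematical Society}, 81(4):657--658, 1981.

\bibitem{Cross} G. W. Cross. Three types of matrix stability. \emph{Linear Algebra and its Applications}, 20(3):253--263, 1978.

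\bibitem{HS} D. Hershkowitz and H. Schneider. On the inertia of intervals of matrices. \emph{SIAM Journal on Matrix Analysis and Applications}, 11(4):565--574, 1990.

\bibitem{LSO} T. Laffey, R. Shorten, and F. \'O Cairbre. On the stability of convex sums of rank-1 perturbed matrices. \emph{Mathematical Proceedings of the Royal Irish Academy}, 104A, 2004.

\bibitem{Rantzer} A. Rantzer. Stability conditions for polytopes of polynomials. \emph{IEEE Transactions on Automatic Control}, 37(1):79--89, 1992.

\bibitem{Su} S. W. Su. Special stable matrices and their non-square counterpart. arXiv:2401.00367, 2024.

\bibitem{TS24} Y. Tong and S. W. Su. Sufficient D-stability conditions for non-square matrices. arXiv:2406.15440, 2024.

\bibitem{TS26} Y. Tong and S. W. Su. Feasible pairings for decentralized integral controllability of non-square systems. arXiv:2603.01076, 2026.

\end{thebibliography}

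\end{document}
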